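# A sharp efficiency bound for simultaneous confidence bands for the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous confidence band (SCB) for the error distribution built from regression residuals can be about twice as efficient as the Kolmogorov band built from the true errors. The largest possible gain is determined, with efficiency measured by the squared ratio of asymptotic maximal widths. For continuous errors centred by one moment condition, no SCB that keeps its level under $n^{-1/2}$ perturbations has efficiency above $\cosh^2\tau=3.2767\ldots$, where $\tau\tanh\tau=1$. This holds at every confidence level, even if the regression function is known. As the level tends to one, a feasible smooth SCB approaches the bound for an explicit error law and a bounded centring score, and the optimal speed of approach is found. Under the usual mean-zero centring, the bound is sharp when the regression function is known. When it is unknown, the best constant exceeds 3, and for normal errors it is $\pi/(\pi-2)$.

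*Keywords:* Brownian bridge; Confidence band; Efficiency; Error distribution; Lower bound

## 1. Introduction

Let i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, follow the nonparametric regression model
$$Y_i=m(X_i)+Z_i,\tag{1}$$
where $Z_i$ is independent of $X_i$ and has a continuous distribution function $F$. The level of $m$ is identified by a centring condition
$$\mathrm E\,\psi(Z)=0\tag{2}$$
with a known score $\psi$. The usual choice is $\psi(z)=z$. Other choices give quantile or robust regression.

Estimation of $F$ from residuals was studied by Akritas and Van Keilegom (2001), Müller et al. (2004) and Neumeyer (2009), among others. Let $F_n$ be the empirical distribution function of the errors and $f$ their density. For $\psi(z)=z$, Müller et al. (2004) showed that a residual kernel distribution estimator (KDE) $\hat F$ satisfies
$$\sup_z\Big|\hat F(z)-F_n(z)-f(z)\,n^{-1}\sum_{j=1}^nZ_j\Big|=o_p(n^{-1/2}).\tag{3}$$
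From this expansion Gu et al. (2021) obtained the smooth SCB
$$[\hat F(z)\pm d^*_{1-\alpha}/\sqrt n]\cap[0,1],\tag{4}$$
together with an estimator of its critical value $d^*_{1-\alpha}$. They compared it with the infeasible band $F_n\pm d_{1-\alpha}/\sqrt n$, where $d_{1-\alpha}$ is the Kolmogorov quantile. In their simulations the width ratio was about $0.7$, which means double efficiency.

The source of this gain is known: $F_n$ ignores (2). Müller et al. (2004) make this point using the pointwise variance bound of Levit (1975); see also Pierce (1982) and Zhang (1997). For a given limit process, boundary crossing probabilities can be approximated as in Durbin (1985). We know of no earlier result that limits the gain over all error laws and confidence levels. Pointwise there is no limit, since under median centring $F(0)$ is known exactly.

Our goal is to find how far double efficiency can be improved by changing the error law, the centring, the level or the band. The answer is
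$$\kappa^2=3.2767\ldots,\qquad\text{where }\kappa=\cosh\tau,\quad\tau\tanh\tau=1,\quad\tau>0 .$$
The main step shows that conditioning a Brownian bridge on one linear functional divides no quantile of its supremum norm by more than $\kappa$. This bounds the Gaussian measure of hyperplane sections of a supremum-norm ball. For independent coordinates, bounds of that kind appear in Barthe et al. (2005). Our argument instead locates a time-changed Brownian bridge inside the conditioned one.

Section 2 states the results and Section 3 describes the band that attains the bound. Section 4 compares the bounds with published simulations, and Section 5 concludes. Proofs are in the Appendix.

## 2. Efficiency bound for SCBs

Write $\|\cdot\|$ for the supremum norm, $B$ for a Brownian bridge, and $D(t)=\mathbb P(\|B\|\le t)$. For a centred Gaussian process $G$, let $d_{1-\alpha}(G)$ be the $(1-\alpha)$-quantile of $\|G\|$. Throughout, $F$ is continuous, $\psi$ takes values in $\mathbb R^k$, $0<\mathrm E|\psi(Z)|^2<\infty$, and (2) holds.

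We consider all bands $[\tilde F\pm w_n/\sqrt n]\cap[0,1]$ in which $\tilde F$ and $w_n$ are functions of $\{(X_i,Z_i)\}_{i=1}^n$. Such a band may use $m$. A band of variable width is included through its midline and its maximal half-width.

Let $\mathcal T$ be the space of bounded Lipschitz functions $g$ with $\mathrm Eg(Z)=0$ and $\mathrm Eg(Z)\psi(Z)=0$. For large $n$, the law $dF_{n,g}=(1+g/\sqrt n)\,dF$ also satisfies (2). Let $\mathbb P_{n,g}$ denote probability under this error law, with $m$ and the design unchanged. A band is *locally valid* at $F$ if
$$\liminf_{n\to\infty}\mathbb P_{n,g}\{\sqrt n\|\tilde F-F_{n,g}\|\le w_n\}\ge1-\alpha\quad\text{for every }g\in\mathcal T.$$
This excludes bands that merely guess $F$. If $w_n$ converges in probability under $F$ to a constant $w$, the *efficiency* of the band is $(d_{1-\alpha}/w)^2$.

Let $L\subset L^2[0,1]$ be spanned by $1$ and the components of $\psi\circ F^{-1}$. Take an orthonormal basis $1,h_1',h_2',\dots$ of $L$, with $h_j(0)=0$, and put
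$$B_L(u)=B(u)-\sum_jh_j(u)\int_0^1h_j'\,dB .$$
This is the bridge conditioned on the constraints. For a nonconstant square integrable random variable $\xi$, put
$$C(\xi)=\inf_{c\in\mathbb R}\frac{\mathrm E(\xi-c)^2}{\operatorname{var}|\xi-c|}.$$

**Lemma 1.** *A locally valid band with limiting half-width $w$ satisfies $\mathbb P(\|B_L\|\le w)\ge1-\alpha$.*

**Lemma 2.** *For all $t>0$, $\mathbb P(\|B_L\|\le t)\le D(2t\sqrt k)$. If $k=1$, then also*
$$\mathbb P(\|B_L\|\le t)\le D\big(t\sqrt{C(\psi(Z))}\big).$$

**Lemma 3.** *$C(\xi)\le\kappa^2$ for every nonconstant square integrable $\xi$.*

The three lemmas together give the main result.

**Theorem 1.** *Let $\alpha\in(0,1)$. If $k=1$, the efficiency of any locally valid band is at most*
$$C(\psi(Z))\le\kappa^2 .$$
*For general $k$ it is at most $4k$.*

The remaining results use the following assumptions.

- (A1) *$F$ has a positive Lipschitz density $f$, and $\mathrm E|Z|^p<\infty$ for some $p>4$.*
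- (A2) *$X$ has a positive continuous density on $[0,1]$, and $m$ is twice continuously differentiable on $[0,1]$.*
- (A3) *$\hat F$ is the KDE of the residuals from a local quadratic fit. Both kernels are symmetric, twice continuously differentiable densities supported on $[-1,1]$. The bandwidths have order $n^{-1/4}$ for the fit and $n^{-1/4}/\log n$ for the KDE.*
- (A4) *$\psi$ is real valued, nondecreasing and Lipschitz, and $\psi'$ vanishes outside a bounded interval.*

Under (A1)–(A3) and $\mathrm EZ=0$, expansion (3) is Theorem 2.7 of Müller et al. (2004). Gu et al. (2021) use a local linear fit, but $d^*_{1-\alpha}$ depends only on the limit in (3). By Lemma A.3 the band (4) is locally valid, so Theorem 1 applies to it.

**Corollary 1.** *Under (A1)–(A3) and $\mathrm EZ=0$, for every $\alpha\in(0,1)$,*
$$\frac{d^*_{1-\alpha}}{d_{1-\alpha}}\ge\max\bigg[\frac1\kappa,\ \Big\{1-\frac{(\mathrm E|Z|)^2}{\mathrm EZ^2}\Big\}^{1/2}\bigg],\qquad\frac1\kappa=0.5524\ldots$$

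To attain the bound we recentre $\hat F$. Under (A4), let $\hat\theta$ be the smallest root of $\int\psi(z+\theta)\,d\hat F(z)=0$, and let $\hat F_\psi(z)=\hat F(z-\hat\theta)$. With the critical value $\hat d_{1-\alpha}$ of Section 3, define the feasible smooth SCB
$$[\hat F_\psi(z)\pm\hat d_{1-\alpha}/\sqrt n]\cap[0,1].\tag{5}$$

**Lemma 4.** *Under (A1)–(A4), the band (5) is locally valid with limiting half-width $d_{1-\alpha}(G_\psi)$, where*
$$G_\psi(z)=B(F(z))+\frac{f(z)}{\mathrm E\psi'(Z)}\int_0^1\psi\circ F^{-1}\,dB .$$

Put $r=\frac12\tanh\tau$ and $z_0=\arcsin(2r)$, and define
$$f_*(z)=\begin{cases}r\cos z,&|z|\le z_0,\\ (r/\kappa)\,e^{-(|z|-z_0)\sinh\tau},&|z|>z_0,\end{cases}\qquad\psi_*=-f_*'/f_* .$$
Thus $\psi_*(z)=\tan z$ on $[-z_0,z_0]$, and $\psi_*$ is constant on each side of this interval. The exponential tails and clipped score recall the least informative laws of Huber (1964).

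**Theorem 2.** *Under (A1)–(A3), the following hold as $\alpha\to0$.*

*(a) For $f=f_*$ and $\psi=\psi_*$, the efficiency of (5) tends to $\kappa^2$.*

*(b) Let $\psi(z)=z$ and let $m$ be known. For every $F$ there are locally valid bands whose efficiency tends to $C(Z)$. The supremum of $C(Z)$ over mean-zero laws satisfying (A1) is $\kappa^2$.*

*(c) Let $\psi(z)=z$. For normal errors the efficiency of (4) tends to $C(Z)=\pi/(\pi-2)$. For some mean-zero law satisfying (A1), it tends to a limit greater than $3$.*

The next theorem gives the best efficiency at high levels to second order. Put $v=1/(4\kappa^2)$ and $\Omega=[2v,1-2v]$. Let $\mu$ be the probability density on $\Omega$ proportional to $\{u(1-u)-v\}^{-2}$, and let
$$H=-\int_\Omega\mu\log\mu\approx-0.636,\qquad c_0=2H+\log(4\kappa^4/\pi)\approx1.34 .$$

**Theorem 3.** *Let $e^*(\alpha)$ be the supremum of the efficiency over all continuous $F$, real valued scores $\psi$ and locally valid bands. As $\alpha\to0$,*
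$$\frac{\kappa^2}{e^*(\alpha)}=1+\frac{\log\log(1/\alpha)+c_0+o(1)}{2\log(1/\alpha)} .\tag{6}$$
*The same expansion holds if the supremum is restricted to the feasible bands (5) under (A1)–(A4).*

**Remark 1.** Theorem 1 covers the heteroscedastic model $Y=m(X)+\sigma(X)Z$ with $\mathrm EZ=0$ and $\mathrm EZ^2=1$. There $k=2$, so the efficiency is at most $8$.

**Remark 2.** The growth in $k$ in Lemma 2 has the right order. For $k=2J+1$, let $L$ be spanned by $1$, $x$, $\cos2\pi jx$ and $\sin2\pi jx$, $j\le J$. The function $I(x\le u)+x$ has Fourier coefficients of modulus $1/(2\pi|j|)$ for $j\ne0$. Hence $\operatorname{var}B_L(u)\le\sum_{j>J}(2\pi^2j^2)^{-1}\le1/(\pi^2k)$. By (A.1) below, the factor $2\sqrt k$ cannot be lowered below $\pi\sqrt k/2$.

## 3. Implementation

The band (5) is computed as follows.

(i) Compute $\hat F$ as in (A3), solve for $\hat\theta$, and form $\hat F_\psi$.

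(ii) Set $\hat f(z)=n^{1/4}\{\hat F_\psi(z+n^{-1/4})-\hat F_\psi(z)\}$.

(iii) For a bridge $B$ independent of the data, set
$$\hat G(z)=B(\hat F_\psi(z))-\hat f(z)\,\frac{\int B(\hat F_\psi(x))\psi'(x)\,dx}{\int\hat f(x)\psi'(x)\,dx}.$$
Take $\hat d_{1-\alpha}$ to be the $(1-\alpha)$-quantile of $\|\hat G\|$ given the data.

No step uses $m$ or $F$.

## 4. Numerical comparison

Table 1 gives the bound of Theorem 1 obtained from $c=0$. It also gives the efficiencies implied by the width ratios for the proposed smooth band at $n=1000$ in Tables 1 and 2 of Gu et al. (2021). Their widths are averaged after truncation to $[0,1]$, so the comparison is only indicative.

**Table 1.** Reported efficiencies and upper bounds under mean-zero centring.

| Error law | 90% | 95% | 99% | Bound at all levels |
|---|---|---|---|---|
| Normal | 1.96 | 2.04 | 2.16 | $\pi/(\pi-2)\approx2.752$ |
| $t_8$ | 1.88 | 1.95 | 2.04 | $128/53\approx2.415$ |

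Dropping the $o(1)$ in (6) gives about $2.2$, $2.3$ and $2.5$ at these three levels. These three values are approximations, not proved bounds. They suggest that little room remains beyond double efficiency at conventional levels.

## 5. Concluding remarks

For locally valid bands, one centring condition is worth at most a factor $\kappa^2$ in sample size, and no smaller constant works for all error laws and levels. For mean-zero centring with unknown $m$, we have shown only that the best constant lies in $(3,\kappa^2]$. Its exact value and the sharp constants for $k\ge2$ remain open. Our results concern maximal width and do not bound the area of variable-width bands.

## Appendix

Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $a\sim b$ means $a/b\to1$. The process $U$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s|}$.

### A.1. Preliminaries

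We use the following known results. Gaussian processes are centred, not identically zero, and continuous on a compact index set. For (F2) and (F3), see Lifshits (1995).

- (F1) Adding a nonnegative definite matrix to the covariance of a centred normal vector does not increase the probability of a symmetric convex set (Anderson, 1955).
- (F2) If two unit-variance Gaussian processes have correlations $R_1\le R_2$, the first is at most as likely as the second to stay below a given function (Slepian's inequality).
- (F3) With $s^2=\sup\operatorname{var}G$, one has $\mathbb P(\|G\|>\mathrm E\|G\|+x)\le e^{-x^2/(2s^2)}$ for $x>0$, and $\log\mathbb P(\|G\|>t)\sim-t^2/(2s^2)$ as $t\to\infty$. The distribution function of $\|G\|$ is continuous and strictly increasing on $[0,\infty)$.
- (F4) For fixed $S>0$, $\mathbb P(\max_{[0,S]}U>y)\sim Sy\phi(y)$ as $y\to\infty$ (Pickands, 1969).
- (F5) If $g\in L^1[0,1]$ and $\int g\le1$, there are at most countably many disjoint open intervals such that $g$ has mean $1$ on each and $g\le1$ a.e. outside their union. This is Riesz's rising sun lemma; see Korenovskyy et al. (2005).

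By (F3),
$$\lim_{\alpha\to0}\{d_{1-\alpha}/d_{1-\alpha}(G)\}^2=1/(4\sup\operatorname{var}G).\tag{A.1}$$

For an interval $J$, put $Q_J(\ell)=\min_a\int_J(\ell-a)^2$.

**Lemma A.1.** *Let $J_i\subset(0,1)$ be disjoint open intervals and $E=[0,1]\setminus\bigcup_iJ_i$. Let $\rho:E\to[0,1]$ be measurable, with $M=\int_E\rho>0$. Suppose that for each $\ell\in L$ there is a constant $c$ with*
$$\int_E\frac{\rho\,(\ell-c)^2}{1-\rho}\le\sum_iQ_{J_i}(\ell),\tag{A.2}$$
*where $0/0=0$. Then $\mathbb P(\|B_L\|\le t)\le D(t/\sqrt M)$ for all $t>0$.*

**Proof.** Take $u_1,\dots,u_p\in E$ and real $a_1,\dots,a_p$, and put $\chi=\sum_ja_jI_{[0,u_j]}$. By the definition of $B_L$,
$$\operatorname{var}\sum_ja_jB_L(u_j)=\min_{\ell\in L}\int_0^1(\chi-\ell)^2 .$$
Fix $\ell\in L$. Since $\chi$ is constant on each $J_i$, we have $\int_{J_i}(\chi-\ell)^2\ge Q_{J_i}(\ell)$. On $E$, the Cauchy–Schwarz inequality gives
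$$\rho(\chi-c)^2\le(\chi-\ell)^2+\frac{\rho(\ell-c)^2}{1-\rho}.$$
With (A.2), these yield $\int_0^1(\chi-\ell)^2\ge\int_E\rho(\chi-c)^2$.

Let $T(u)=M^{-1}\int_{E\cap[0,u]}\rho$. Then
$$\operatorname{var}\sum_ja_jB_L(u_j)\ge\min_c\int_E\rho(\chi-c)^2=\operatorname{var}\sum_ja_j\sqrt M\,B(T(u_j)).$$
By (F1), $\mathbb P(\|B_L\|\le t)\le\mathbb P\{\sqrt M\max_j|B(T(u_j))|\le t\}$. The function $T$ is continuous and is constant on the closure of each $J_i$, so it maps $E$ onto $[0,1]$. Let the points $T(u_j)$ become dense. □

**Lemma A.2.** *Let $\lambda(y)=(1+\int_{-\infty}^y\Phi^2/\phi)^{-1}$. Then $\lambda(y)\sim y\phi(y)$ as $y\to\infty$, and for continuous $b$,*
$$\mathbb P\{U(s)\le b(s),\ 0\le s\le S\}\le\exp\Big\{-\int_0^S\lambda(b(s))\,ds\Big\}.$$

**Proof.** The first claim follows from l'Hôpital's rule. For smooth $g$ with compact support in $(-\infty,y)$, the Gaussian Poincaré inequality and the Cauchy–Schwarz inequality give
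$$\int g^2\phi\le\int g'^2\phi+\Big(\int g'\Phi\Big)^2\le\lambda(y)^{-1}\int g'^2\phi .$$
The Dirichlet form of $U$ is $\int g'^2\phi$. Hence the self-adjoint semigroup of $U$ killed at $y$ has norm at most $e^{-\lambda(y)s}$ on $L^2(\phi)$ at time $s$.

For a step boundary, the survival probability is $\langle1,P_1\cdots P_N1\rangle$, where the $P_j$ are such operators. Multiply their norms, and approximate $b$ strictly from above by step functions. □

**Lemma A.3.** *Let $k=1$, and let $a$ be continuous with $a(\pm\infty)=0$. Suppose that, uniformly in $z$,*
$$\tilde F(z)=F_n(z)+a(z)\,n^{-1}\sum_j\psi(Z_j)+o_p(n^{-1/2}).$$
*Put $G=B\circ F+a\int\psi\circ F^{-1}\,dB$. If $w_n\to d_{1-\alpha}(G)$ in probability, the band is locally valid.*

**Proof.** Under $F$, $\sqrt n(\tilde F-F)$ converges weakly to $G$. The laws $\mathbb P_{n,g}$ are contiguous to $\mathbb P_{n,0}$. By Le Cam's third lemma and $\mathrm Eg=\mathrm Eg\psi=0$, the limit under $\mathbb P_{n,g}$ is shifted by $\mathrm Eg(Z)I(Z\le z)=\sqrt n(F_{n,g}-F)(z)$. So $\sqrt n(\tilde F-F_{n,g})$ converges to $G$ under $\mathbb P_{n,g}$, and (F3) finishes the proof. □

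### A.2. Proof of Lemma 1

Bounded Lipschitz functions are dense in $L^2(F)$, and $\mathcal T$ is cut out of them by finitely many continuous linear conditions. Hence $\mathcal T$ is dense in the orthogonal complement of $1$ and the components of $\psi$. The efficient influence function of $(F(z_1),\dots,F(z_p))$ relative to $\mathcal T$ therefore has the covariance of $(B_L(F(z_j)))_{j\le p}$.

Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) with the subconvex loss $I(\max_j|x_j|>w+\varepsilon)$. It states that
$$\sup_{\mathcal I}\liminf_n\max_{g\in\mathcal I}\mathbb P_{n,g}\Big\{\sqrt n\max_j|(\tilde F-F_{n,g})(z_j)|>w+\varepsilon\Big\}\ge\mathbb P\Big\{\max_j|B_L(F(z_j))|>w+\varepsilon\Big\},$$
where $\mathcal I$ runs over the finite subsets of $\mathcal T$. By contiguity, $w_n\to w$ under each $\mathbb P_{n,g}$, so the left side is at most $\alpha$. Let the points $F(z_j)$ become dense and let $\varepsilon\downarrow0$. □

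### A.3. Proofs of Lemmas 2 and 3

**Lemma 2 for $k=1$.** Let $q=\psi\circ F^{-1}$, fix $c$, and put
$$\ell_0=(q-c)\frac{\int|q-c|}{\int(q-c)^2},\qquad\gamma=\frac{(\int|q-c|)^2}{\int(q-c)^2}.$$
Then $\int\ell_0^2=\int|\ell_0|=\gamma\le1$. The ratio in the definition of $C(\psi(Z))$ equals $1/(1-\gamma)$, so we may assume $\gamma<1$.

Apply (F5) to $|\ell_0|$ to obtain intervals $J_i$, and put $\rho=(1-|\ell_0|)_+$ on their complement $E$. Because $|\ell_0|$ has mean $1$ on each $J_i$,
$$M=\int_0^1(1-|\ell_0|)=1-\gamma .$$
Since $\int_0^1(|\ell_0|-\ell_0^2)=0$,
$$\int_E\frac{\rho\ell_0^2}{1-\rho}=\int_E(|\ell_0|-\ell_0^2)=\sum_i\int_{J_i}(\ell_0^2-1)\le\sum_iQ_{J_i}(\ell_0).$$
The last step holds because the mean of $\ell_0$ on $J_i$ lies in $[-1,1]$. Every $\ell\in L$ has the form $a+b\ell_0$, so (A.2) holds with the constant $a$. Apply Lemma A.1 and take the infimum over $c$.

**Lemma 2 for general $k$.** Divide $[0,1]$ into $2k$ equal intervals $I_j$. The quadratic form $Q=\sum_jQ_{I_j}$ on $L$ has rank at most $k$. On $L/\ker Q$, the traces of the $Q_{I_j}$ relative to $Q$ add up to this rank. Some $j$ therefore has trace at most $1/2$, whence $Q_{I_j}\le Q/2$, that is,
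$$Q_{I_j}\le\sum_{i\ne j}Q_{I_i}.$$
Apply Lemma A.1 with the interiors of the other intervals as the $J_i$, with $\rho=1/2$, and with $c$ the mean of $\ell$ on $I_j$. Then $M=1/(4k)$. □

**Lemma 3.** We may assume $\mathrm E\xi=0$ and $\mathrm E\xi^2=1$. Put $\vartheta=\inf_c\mathrm E|\xi-c|/\sqrt{1+c^2}$, so that $C(\xi)=1/(1-\vartheta^2)$.

The function $\mathrm E|\xi-c|-|c|$ equals $2\mathrm E(\xi-c)_+$ for $c>0$ and $2\mathrm E(c-\xi)_+$ for $c<0$. It is thus nonnegative, with integral $\mathrm E\xi^2=1$. For every $x>0$ with $\tanh x\le\vartheta$,
$$1\ge\int_{-\sinh x}^{\sinh x}\big(\sqrt{1+c^2}\,\tanh x-|c|\big)\,dc=x\tanh x .$$
Hence $\vartheta\le\tanh\tau$ and $C(\xi)\le\cosh^2\tau$. □

### A.4. Proof of Lemma 4

Apply (3) to the errors $Z_j-\mathrm EZ$ and the regression function $m+\mathrm EZ$. With $\bar F(z)=\hat F(z-\mathrm EZ)$ and $\zeta_n=n^{-1}\sum_jZ_j-\mathrm EZ$, this gives $\bar F=F_n+f\zeta_n+o_p(n^{-1/2})$ uniformly.

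Write $\hat F_\psi(z)=\bar F(z-\beta_n)$, where $\beta_n=\hat\theta-\mathrm EZ$. Both $\hat F_\psi$ and $F$ integrate $\psi$ to zero, so integration by parts gives
$$\int\{\bar F(z-\beta_n)-F(z)\}\psi'(z)\,dz=0.\tag{A.3}$$
The map $b\mapsto\int\{F(z-b)-F(z)\}\psi'(z)\,dz$ is strictly decreasing, with derivative $-\mathrm E\psi'(Z)<0$ at zero. Therefore $\beta_n=O_p(n^{-1/2})$. Equicontinuity of the empirical process and the Lipschitz property of $f$ now give
$$\hat F_\psi=F_n+f\,(\zeta_n-\beta_n)+o_p(n^{-1/2})$$
uniformly. Substitution in (A.3) yields
$$\zeta_n-\beta_n=\{\mathrm E\psi'(Z)\}^{-1}n^{-1}\sum_j\psi(Z_j)+o_p(n^{-1/2}).$$

It follows that $\|\hat f-f\|=O_p(n^{-1/4})$. Since $\int\psi\circ F^{-1}\,dB=-\int B(F(x))\psi'(x)\,dx$, we obtain $\|\hat G-G_\psi\|\to0$ in probability. By (F3), $\hat d_{1-\alpha}\to d_{1-\alpha}(G_\psi)$ in probability, and Lemma A.3 applies. □

### A.5. Proof of Theorem 2

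Let $\mathcal H$ be the set of absolutely continuous $h$ with $h(0)=h(1)=0$ and $\int h'^2=1$. For $L=\operatorname{span}\{1,h'\}$, write $B_h=B_L$. Its covariance is $u\wedge u'-uu'-h(u)h(u')$, and its variance is
$$V_h(u)=u(1-u)-h(u)^2 .$$
In particular $\|h\|\le1/2$. Let $\mathcal H_0$ consist of the concave $h\in\mathcal H$ whose derivative is Lipschitz and is constant near $0$ and near $1$.

Every $h\in\mathcal H_0$ arises from a feasible band. Solve $F'=h(F)$ with $F(0)=1/2$, and put $\psi=-h'\circ F$. Then $f=h(F)$ is positive, has exponential tails, and satisfies $f'=-\psi f$. So (2), (A1) and (A4) hold, and $\mathrm E\psi'(Z)=\mathrm E\psi^2(Z)=1$. Consequently
$$G_\psi=B_h\circ F.\tag{A.4}$$

**(a)** Note that $r^2=1/4-v$. Define
$$h_*(u)=\begin{cases}\{u(1-u)-v\}^{1/2},&u\in\Omega,\\ \min(u,1-u)\sinh\tau,&u\notin\Omega.\end{cases}$$
Values and first derivatives agree at the ends of $\Omega$, and $-h_*''=r^2h_*^{-3}I_\Omega$. Hence
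$$\int h_*'^2=\int_\Omega\frac{r^2}{h_*^2}=2r\operatorname{artanh}(2r)=\tau\tanh\tau=1,$$
so $h_*\in\mathcal H_0$. The variance $V_{h_*}$ is symmetric about $1/2$. It equals $v$ on $\Omega$, and it equals $u-u^2/(4v)<v$ for $u<2v$.

The solution of $F'=h_*(F)$ is $1/2+r\sin z$ on $[-z_0,z_0]$, and its density is $f_*$. By Lemma 4, (A.4) and (A.1), the efficiency tends to $1/(4v)=\kappa^2$.

**(b)** Let $\sigma^2=\mathrm EZ^2$ and $h'=-F^{-1}/\sigma$. Following Müller et al. (2004), use
$$\tilde F(z)=F_n(z)-\frac{\sum_jZ_jI(Z_j\le z)}{\sum_jZ_j^2}\;n^{-1}\sum_jZ_j .$$
Lemma A.3 applies with $G=B_h\circ F$. A consistent critical value results from replacing $F^{-1}/\sigma$ by the standardized empirical quantile function, which converges to it in $L^2$. By (A.1) the efficiency tends to $1/(4\max V_h)$. By Theorem 1 this limit is at most $C(Z)$.

For the reverse inequality, let $u_0$ maximize $V_h$, so that $2h(u_0)h'(u_0)=1-2u_0$. The projection of $\chi=2I_{[0,u_0]}-1$ on $L$ is
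$$\ell=2u_0-1+2h(u_0)h'=2h(u_0)\{h'-h'(u_0)\}.$$
It has the sign of $\chi$, because $h$ is concave and positive on $(0,1)$. Thus
$$\int|\ell|=\int\chi\ell=\int\ell^2=1-4V_h(u_0).$$
The choice $c=F^{-1}(u_0)$ now gives $C(Z)\le1/\{4V_h(u_0)\}$.

Finally, let $Z_*$ have density $f_*$, and let $N$ be an independent standard normal variable. The law of $\psi_*(Z_*)+\varepsilon N$ has mean zero and satisfies (A1). As $\varepsilon\to0$, its quantile function tends to $-h_*'$ in $L^2$. So $h\to h_*$ uniformly, and $C(Z)=1/(4\max V_h)\to\kappa^2$.

**(c)** The limit process in (3) has variance
$$V=F(1-F)-2fK+\sigma^2f^2,\qquad K(z)=\mathrm E\,ZI(Z>z)\ge0 .$$
For standard normal errors, $V=\Phi(1-\Phi)-\phi^2$ is even, and $V'(z)=-2\phi(z)\int_0^z\{\phi(x)-\phi(z)\}\,dx<0$ for $z>0$. So $4\max V=1-2/\pi$, and the efficiency tends to $\pi/(\pi-2)$. The choice $c=0$ gives $C(Z)\le\pi/(\pi-2)$, and Theorem 1 forces equality. Both quantities are scale invariant.

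Next let $Z=W+bW^5$, with $W$ uniform on $[-1,1]$ and $b>0$. Then $\sigma^2=1/3+2b/7+b^2/11$. At $z=x+bx^5$, with $|x|<1$ and $s=x^2$,
$$4V=1-s-\frac{1-s+b(1-s^3)/3}{1+5bs^2}+\frac{\sigma^2}{(1+5bs^2)^2}=\frac13+b\Big(\frac{5s^2-14s^3}{3}-\frac1{21}\Big)+O(b^2),$$
uniformly in $s$. The bracket is largest at $s=5/21$, where it equals $-64/3969$. Outside the support, $V=0$. Hence $4\sup V<1/3$ for small $b$.

The law of $Z+\varepsilon N$ has mean zero and satisfies (A1). Let $V_\varepsilon$ be its variance function, and fix a small $\eta>0$. As $\varepsilon\to0$, $V_\varepsilon\to V$ uniformly at distance at least $\eta$ from $\pm(1+b)$. Within that distance,
$$V_\varepsilon\le F_\varepsilon(1-F_\varepsilon)+(\sigma^2+\varepsilon^2)f_\varepsilon^2\le V((1+b)-)+O(\eta)+o(1).$$
So $4\sup V_\varepsilon<1/3$ for small $\varepsilon$, and (A.1) completes the proof. □

### A.6. Proof of Theorem 3

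Put $y=t/\sqrt v$ and $A=e^H/v$. We first show that, as $t\to\infty$,
$$\inf_{h\in\mathcal H}\mathbb P(\|B_h\|>t)\sim\inf_{h\in\mathcal H_0}\mathbb P(\|B_h\|>t)\sim A\,y\phi(y).\tag{A.5}$$

**Step 1: correlations.** Let $R_h$ be the correlation function of $B_h$, and let $\Delta=|u-u'|$. Then
$$2\sqrt{V_h(u)V_h(u')}\,(1-R_h)=\Delta-\Delta^2-\{h(u)-h(u')\}^2-\big\{\sqrt{V_h(u)}-\sqrt{V_h(u')}\big\}^2 .$$
We also have
$$\{h(u)-h(u')\}^2\le2\Delta^2\sinh^2\tau+2\Delta\|h'-h_*'\|_2^2,\qquad|V_h(u)-V_h(u')|\le\Delta+|h(u)-h(u')|.$$
Thus, uniformly where $V_h$ is bounded away from zero,
$$1-R_h(u,u')=\frac{\Delta\{1+O(\Delta)+O(\|h'-h_*'\|_2^2)\}}{2\sqrt{V_h(u)V_h(u')}}.\tag{A.6}$$

For $u\le x$ in $\Omega$, the covariance $\Gamma(x)=u(1-x)-h_*(u)h_*(x)$ satisfies
$$2v\Gamma'(x)+\Gamma(x)=(1-x-2v)\{u-xh_*(u)/h_*(x)\}\le0,$$
because $h_*(x)/x$ is nonincreasing. Since $\Gamma(u)=v$,
$$R_{h_*}(u,u')\le e^{-\Delta/(2v)}\quad\text{on }\Omega^2.\tag{A.7}$$

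**Step 2: near minimizers are close to $h_*$.** For the lower bound in (A.5), it suffices to treat $h=h_t$ with $\mathbb P(\|B_h\|>t)\le Ay\phi(y)$. This probability is at least $1-\Phi(t/\sqrt{\max V_h})$. Therefore $\max V_h\le v+\delta$, where $\delta$ is a fixed multiple of $t^{-2}\log t$.

On $\Omega$ we then have $h^2\ge h_*^2-\delta$, so $h$ has no zero there for large $t$. After a change of sign, $h\ge h_*-O(\delta)$ on $\Omega$. Hence
$$\|h'-h_*'\|_2^2=2-2\int_\Omega h\,(-h_*'')=O(\delta),\qquad\sup_\Omega|V_h-v|=O(\delta^{1/2}).$$

We now average the variance against $\mu$, a device used for widths by Ismagilov (1968). Integration by parts gives Picone's inequality
$$1-\int h^2\,\frac{-h_*''}{h_*}=\int\Big(h'-\frac{hh_*'}{h_*}\Big)^2\ge0,$$
with equality for $h=h_*$. The boundary terms vanish because $h(u)^2=o(\min(u,1-u))$.

As $\mu$ is proportional to $-h_*''/h_*$, it follows that $\int(V_h-v)\mu\ge0$. Together with $V_h\le v+\delta$, this gives $\int|V_h-v|\mu\le2\delta$, and so
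$$\int(V_h-v)^2\mu=O(\delta^{3/2})=o(t^{-2}).$$
Expanding $1/V_h$ about $v$ shows that $\int\mu/V_h\le1/v+o(t^{-2})$. By Jensen's inequality,
$$\int_\Omega e^{-t^2/(2V_h)}\ge\exp\Big(H-\frac{t^2}2\int\frac{\mu}{V_h}\Big)\ge\{1-o(1)\}\,e^{H-y^2/2}.\tag{A.8}$$

**Step 3: lower bound.** Fix $\varepsilon\in(0,1)$ and put $a=(1-\varepsilon)/(2v)$. For large $t$, $R_h\le e^{-a\Delta}$ on $\Omega^2$. For small $\Delta$ this follows from (A.6). For $\Delta$ bounded away from zero it follows from (A.7), since $R_h\to R_{h_*}$ uniformly. By (F2), Lemma A.2 and (A.8),
$$\mathbb P(\max B_h>t)\ge1-\exp\Big\{-a\int_\Omega\lambda\big(t/\sqrt{V_h}\big)\Big\}\ge\{1-\varepsilon-o(1)\}\frac A2\,y\phi(y).$$

The same bound holds for $\mathbb P(\min B_h<-t)$. If both events occur, the range of $B_h$ exceeds $2t$. By (F1), this is at most as likely as for $B$. Applying (F3) to $B(u)-B(u')$ bounds the probability by $e^{-(8+o(1))t^2}$. That is $o(y\phi(y))$, because $y^2/2=2\kappa^2t^2$ and $\kappa^2<4$. This proves the lower bound in (A.5).

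**Step 4: upper bound.** The function $\log\mu+H$ has $\mu$-mean zero, and its exponential integrates to $e^H$ over $\Omega$. By bounded approximation, there is a smooth $\omega$, compactly supported in the interior of $\Omega$, with
$$\int\omega\mu=0,\qquad\int_\Omega e^\omega\le e^H+\varepsilon .$$
Let $h_t$ be $h_*-v^2t^{-2}\omega/h_*$, normalized to lie in $\mathcal H$. Since $\int(\omega/h_*)'h_*'$ is proportional to $\int\omega\mu=0$, the normalizing factor is $1+O(t^{-4})$. As $-h_*''$ is bounded away from zero on $\Omega$, we have $h_t\in\mathcal H_0$ for large $t$. Moreover,
$$V_{h_t}=V_{h_*}+2v^2t^{-2}\omega+O(t^{-4}).$$

Divide the $\eta$-neighbourhood of $\Omega$ into finitely many intervals $I$ of length at most $\eta$. Put $a=(1+\varepsilon)/(2v)$, and define $y_I>0$ by $y_I^2/2=y^2/2-\max_I\omega-\varepsilon$. For small $\eta$ and large $t$, we have $t/\sqrt{V_{h_t}}\ge y_I$ on $I$, and (A.6) gives $R_{h_t}\ge e^{-a\Delta}$ on $I^2$. By (F2) and (F4),
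$$\sum_I\mathbb P\big(\max_I|B_{h_t}|>t\big)\le\{1+o(1)\}\,2ae^\varepsilon\,y\phi(y)\sum_I|I|\,e^{\max_I\omega}.$$

Outside the neighbourhood, $V_{h_t}$ stays below a constant smaller than $v$. Since $\mathrm E\|B_{h_t}\|\le\mathrm E\|B\|+1/2$, (F3) shows that this part contributes $o(y\phi(y))$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves (A.5).

**Step 5: inversion.** Let $\Lambda=\log(1/\alpha)$, and let $t_\alpha$ be the infimum of $d_{1-\alpha}(B_h)$ over either $\mathcal H$ or $\mathcal H_0$. In both cases (A.5) gives
$$2\kappa^2t_\alpha^2=\Lambda+\tfrac12\log\Lambda+\log(A/\sqrt\pi)+o(1).$$
Since $1-D(t)\sim2e^{-2t^2}$, we also have $2d_{1-\alpha}^2=\Lambda+\log2+o(1)$.

By Lemma 1, no locally valid band has limiting half-width below the infimum over $\mathcal H$. By Lemma 4 and (A.4), the bands (5) approach the infimum over $\mathcal H_0$. Dividing the two expansions gives (6), because $\log\{A^2/(4\pi)\}=c_0$. □
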